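# The optimal inflation of credible sets for Empirical Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayesian neural networks learn a basis from one part of the data and compute a posterior for the last layer from the other. Franssen and Szabó proved that the resulting $L_2$-credible balls cover after inflation by a multiple of $\log^3 n$. We determine the smallest inflation that any training algorithm can achieve. We consider Gaussian regression with uniform design over a known, bounded Sobolev ball. The last layer has width proportional to $n^{d/(2\beta+d)}$, its span satisfies a supremum norm condition, and the ball is centred at the posterior mean. For nearly orthogonal bases the answer is an explicit constant $L_A>1$. Below it, the worst-case coverage tends to zero for every algorithm. Above it, a suitably trained sparse ReLU network has coverage tending to one. We also find the threshold for Gaussian priors without near orthogonality. It equals $L_A$ exactly when $L_A\ge\sqrt2$, and it falls below one beyond a critical width. Along the way we prove a Pinsker-type theorem for learning a subspace.

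## 1 Introduction

Uncertainty statements for deep neural networks are expensive to compute if all parameters are treated as random. A popular shortcut is to freeze the trained hidden layers and run Bayesian linear regression in the last one, see for instance [2, 3]. The resulting posterior lives on the span of the learned basis and ignores the part of the signal outside it. One may hope that good training makes this part negligible.

Nonparametric credible sets need not be confidence sets [4, 5]. Coverage can be obtained by undersmoothing the prior [6] or by enlarging the set, as was done for spline priors in [7]. For certain adaptive priors an inflation of order $\sqrt{\log n}$ is necessary [8, 9]. Recently, Ohn [10] proved a lower bound of this order for a fully Bayesian network with adaptive architecture, and constructed corrected balls for which a sufficiently large constant is enough. Each of these lower bounds on the inflation concerns a particular prior or family of priors. They do not apply to a prior learned from the data by an arbitrary algorithm.

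The closest earlier work is that of Franssen and Szabó [1]. They analysed the last-layer method with sample splitting under the name Empirical Bayes Deep Neural Network (EBDNN), and obtained coverage over Sobolev balls with an inflation of order $\log^3n$. In their simulations the uninflated balls never covered, and they suggested that a logarithmic factor may be necessary. They also suggested that their near orthogonality assumption on the basis could be relaxed.

In this paper we determine how far the inflation can be reduced by any choice of the training step. With a nearly orthogonal basis it can be reduced to an explicit constant $L_A>1$ and no further. The lower bound holds whatever the depth, sparsity or training criterion. It is attained, up to an arbitrarily small margin, by networks satisfying the architectural and near minimizer assumptions of [1]. We then drop near orthogonality and take the standard Gaussian prior used in the implementation of [1]. This lowers the threshold if and only if $L_A<\sqrt2$, and above a critical width it makes uninflated coverage possible. The results hold for every dimension and smoothness, under the conditions of Section 2.

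The underlying question is how close a $k$-dimensional subspace chosen from noisy data can be to the regression function. We find the exact minimax constant. It interpolates between Pinsker's constant for estimation [11] and the constant for noiseless randomized approximation. For the latter problem, random selection of coordinates was studied by Novak [13], and our construction uses this idea. Our lower bound follows Pinsker in using a Gaussian least favourable prior. A different constrained version of Pinsker's theorem, with a storage budget, is given in [12].

Section 2 contains the assumptions and the results. In Section 3 we evaluate the constants in an example, and in Section 4 we discuss their scope. The main proofs are in Appendix A. They rely on a network construction (Appendix B), a local polynomial basis (Appendix C) and an expansion of the posterior (Appendix D).

## 2 Main results

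We observe $n$ independent pairs with
$$Y_i=f_0(X_i)+Z_i,\qquad X_i\sim U([0,1]^d),\quad Z_i\sim N(0,\sigma^2),$$
where $X_i$ and $Z_i$ are independent. The parameters $d\ge1$ and $\beta,M,\sigma>0$ are fixed and known.

Exact constants require a specific Sobolev norm. Let $\nabla^rf$ be the array of all $d^r$ partial derivatives of order $r$, and let $Q$ be a cube. For integer $\beta$ put $|f|_{\beta,Q}^2=\int_Q|\nabla^\beta f|^2$. For $\beta=r+\nu$ with $r$ an integer and $0<\nu<1$, put
$$|f|_{\beta,Q}^2=c_{d,\nu}\int_Q\int_Q\frac{|\nabla^rf(x)-\nabla^rf(y)|^2}{|x-y|^{d+2\nu}}\,dx\,dy,\qquad c_{d,\nu}^{-1}=\int_{\mathbb R^d}\frac{|e^{iy_1}-1|^2}{|y|^{d+2\nu}}\,dy.$$
We omit $Q$ when $Q=[0,1]^d$. For periodic $f$ with Fourier coefficients $f_\xi$, Parseval's identity gives
$$|f|_\beta^2\le|f|_{\rm per}^2:=\sum_{\xi\in\mathbb Z^d}|2\pi\xi|^{2\beta}|f_\xi|^2.$$
In the fractional case, $|f|^2_{\rm per}$ is the above double integral with $y$ ranging over $\mathbb R^d$. As in [1], the truth belongs to a bounded Sobolev ball,
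$$\mathcal S=\{f:\ \|f\|_2^2+|f|_\beta^2\le M^2,\ \|f\|_\infty\le M\}.$$
With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, we write
$$\gamma=\beta/d,\quad k_n=n^{d/(2\beta+d)},\quad \epsilon_n^2=k_n/n,\quad \mu=(2\pi)^{2\beta}\omega_d^{-2\gamma},\quad R=M^2/\mu.$$

### 2.1 EBDNN with an arbitrary training step

The data are split into parts $\mathbb D_{n,1}$ and $\mathbb D_{n,2}$ of sizes $n_1$ and $n_2$, and the last hidden layer has width $k$. We assume that
$$n_1/n\to\rho\in(0,1),\qquad k/k_n\to\kappa\in(0,\infty),$$
and put $\tau_1=\sigma^2/\rho$ and $\tau_2=\sigma^2/(1-\rho)$. The default in [1] is $\rho=1/2$, $\kappa=1$.

**Definition 2.1.** A *learner* is a sequence of measurable maps which assign to $\mathbb D_{n,1}$ and an independent random seed $k$ functions $\hat\phi_1,\dots,\hat\phi_k\in L_2([0,1]^d)$. Their span is denoted by $\hat V$.

The prior is the law of $\sum_jw_j\hat\phi_j$, where the $w_j$ are independent with a fixed density $g$. It is updated with $\mathbb D_{n,2}$. Let $\hat f$ be the posterior mean and, for fixed $\alpha\in(0,1)$, let $r_\alpha$ be the posterior $(1-\alpha)$-quantile of $\|f-\hat f\|_2$. The credible ball with inflation $L>0$ is
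$$C_\alpha(L)=\{f:\ \|f-\hat f\|_2\le Lr_\alpha\}.$$

### 2.2 Assumptions on the learned basis

**Assumption 2.2.** There is a constant $C$ such that, for all large $n$ and all realisations,
$$\|f\|_\infty\le C\sqrt k\,\|f\|_2\qquad\text{for all }f\in\hat V.\tag{1}$$
In addition, one of the following holds.

- **(A)** The eigenvalues of the Gram matrix $(\langle\hat\phi_i,\hat\phi_j\rangle)_{i,j}$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and $g$ is continuous and positive.
- **(B)** The Gram matrix is arbitrary, and $g$ is the standard normal density.

The assumptions of the theorems in [1] imply (1) and (A). Case (B) corresponds to the implementation there. Condition (1) excludes basis functions that the design does not see. Such a function would keep its prior variance and could give the radius any size.

We denote by $\mathcal F$ the network class of [1, Assumption 2.4]. It consists of ReLU networks with widths $(d,6k,\dots,6k,k,1)$ and depth $\lceil\log_2\max(4\beta,4d)\rceil\log n$, rounded to an integer. At most $k\log n$ parameters are nonzero, all lie in $[-1,1]$, and the output is bounded by a constant $F$. The last hidden layer $\hat\phi$ satisfies the Gram condition in (A) and $\|w^T\hat\phi\|_\infty\le C\sqrt k\max_j|w_j|$.

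### 2.3 Learning a subspace

Let $x_0=\kappa(1+1/(2\gamma))$, and let $z$ be the unique solution in $(1,\infty)$ of
$$z^{2\gamma+1}-z^\gamma=\frac{2(\gamma+1)R}{\tau_1\kappa x_0^{2\gamma}}.\tag{2}$$
Define
$$W=\tau_1\kappa\left(\frac{(2\gamma+1)z+z^{-\gamma}}{2\gamma+2}-1\right)>0.\tag{3}$$
Our first theorem does not require Assumption 2.2.

**Theorem 2.3.** *If $w<W$, then for every learner*
$$\inf_{f_0\in\mathcal S}\mathbb P_{f_0}\Big(\min_{f\in\hat V}\|f-f_0\|_2^2\le w\epsilon_n^2\Big)\to0.$$
*If $w>W$, then there is a learner for which this infimum tends to one.*

As $\kappa\to0$, the constant $W$ tends to Pinsker's constant for the first sample. As $\rho\to0$, it tends to $Rx_0^{-2\gamma}$. This is still below the value $R\kappa^{-2\gamma}$ given by the Kolmogorov width of a Sobolev ellipsoid, because the learner may randomize.

### 2.4 The optimal inflation factor

Put $\mathcal U=\{1\}$ in case (A) and $\mathcal U=[0,1]$ in case (B), and let
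$$v(\lambda)=\frac{\tau_1\lambda}{\tau_1+\lambda},\qquad h(v)=\min_{u\in\mathcal U}\big\{(1-u)^2v+\tau_2(u^2-L^2u)\big\}.$$
On the scale $1/n$, the number $v(\lambda)$ is the variance left after the first sample in a coefficient of variance $\lambda$. The number $u$ is the weight that the posterior gives to the second sample. Define
$$\Delta(L)=\sup_\lambda\Big\{\int_0^\kappa h(v(\lambda(x)))\,dx+\int_\kappa^\infty v(\lambda(x))\,dx\Big\},\tag{4}$$
where the supremum is over nonincreasing $\lambda:(0,\infty)\to[0,\infty)$ with $\int x^{2\gamma}\lambda(x)\,dx\le R$.

**Proposition 2.4.** *In each case $\Delta$ is strictly decreasing and has a unique positive zero, denoted by $L_A$ and $L_B$ respectively. Moreover:*

1. *$L_A^2=1+W/(\kappa\tau_2)>1$.*
2. *$L_B=L_A$ if $L_A\ge\sqrt2$, and $L_B<L_A$ otherwise.*
3. *$L_B>1$ if $L_A^2>5/4$, and $L_B<1$ if $L_A^2<1+\rho/4$.*
4. *With the other parameters fixed, there is $\kappa^*\in(0,\infty)$ such that $L_B>1$ for $\kappa<\kappa^*$ and $L_B<1$ for $\kappa>\kappa^*$.*

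**Theorem 2.5.** *Fix case (A) or (B), and let $L_*$ be $L_A$ or $L_B$ accordingly.*

*(i) If $L<L_*$, then for every learner satisfying Assumption 2.2,*
$$\inf_{f_0\in\mathcal S}\mathbb P_{f_0}\big(f_0\in C_\alpha(L)\big)\to0.$$

*(ii) If $L>L_*$, then there is a learner satisfying Assumption 2.2 such that*
$$\inf_{f_0\in\mathcal S}\mathbb P_{f_0}\big(f_0\in C_\alpha(L),\ r_\alpha^2\le2\kappa\tau_2\epsilon_n^2\big)\to1.$$
*Its basis is the last hidden layer of a ReLU network with the depth, widths, sparsity and weight bound of $\mathcal F$. In case (A) the network belongs to $\mathcal F$, for constants $F,C,c_1,c_2$ that may depend on $L$. Its expected mean squared training error then exceeds the infimum over $\mathcal F$ by $O(\epsilon_n^2\log^3n)$, uniformly over $\mathcal S$.*

The last property implies the near minimizer condition [1, Assumption 2.5]. Hence $L_A$ is also the optimal inflation within the framework of [1], for balls centred at the posterior mean.

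## 3 Numerical values

Take $\beta=d=1$, $\rho=1/2$ and $\kappa=1$. Then
$$L_A^2=\frac{3z+z^{-1}}4,\qquad z^3-z=\frac{8M^2}{9\pi^2\sigma^2}.$$
For comparison, the fixed basis of the first $k$ cosines has worst-case squared bias $M^2/(1+\pi^2k^2)$. By Lemma D.1, its threshold is $(1+M^2/(2\pi^2\sigma^2))^{1/2}$. The table evaluates these formulas and the bounds of Proposition 2.4.

| $M/\sigma$ | 1 | 10 | 30 | 100 |
|---|---|---|---|---|
| Fixed cosine basis | 1.03 | 2.46 | 6.83 | 22.53 |
| Best learned basis, case (A) | 1.01 | 1.34 | 1.83 | 2.70 |
| Best learned basis, case (B) | below 1 | between 1 and 1.34 | 1.83 | 2.70 |

For strong signals, learning reduces the inflation substantially, and the near orthogonality requirement costs nothing.

## 4 Discussion

For a near orthogonal basis of the width used in [1], no training algorithm removes the inflation, but a constant suffices. The bound also limits the size of the ball. In case (A), Lemma D.1 gives $r_\alpha^2/\epsilon_n^2\to\kappa\tau_2$, so a ball with uniform coverage has squared radius asymptotically at least $(\kappa\tau_2+W)\epsilon_n^2$. Since $v\le\tau_1$, Pinsker's constant $\sup_\lambda\int_0^\infty v(\lambda)$ for the first sample is at most $\kappa\tau_1+W$. With an even split, the squared radius is therefore never below Pinsker's bound for half of the data.

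Our lower bounds concern uniform coverage, and the unfavourable truth may depend on $n$. Our upper bounds use a specially designed, randomized learner that knows $\beta$, $M$ and $\sigma$. We do not determine the inflation needed by exact least squares or by gradient descent, which may be larger, nor the coverage at $L=L_*$.

## References

1. Franssen, S. & Szabó, B. Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. arXiv:2204.12735 (2022).
2. Snoek, J. et al. Scalable Bayesian optimization using deep neural networks. *ICML* (2015).
3. Wilson, J. et al. Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741 (2026).
4. Cox, D. D. An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** (1993).
5. Freedman, D. On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** (1999).
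6. Knapik, B., van der Vaart, A. & van Zanten, H. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** (2011).
7. Yoo, W. W. & Ghosal, S. Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.* **44** (2016).
8. Rousseau, J. & Szabó, B. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** (2020).
9. Hadji, A. & Szabó, B. Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* **9** (2021).
10. Ohn, I. Adaptive deep credible sets. arXiv:2612.34116 (2026).
11. Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** (1980).
12. Zhu, Y. & Lafferty, J. Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference* **7** (2018).
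13. Novak, E. Optimal linear randomized methods for linear operators in Hilbert spaces. *J. Complexity* **8** (1992).
14. Efron, B. & Morris, C. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* **66** (1971).
15. Anderson, W. N. & Trapp, G. E. Shorted operators II. *SIAM J. Appl. Math.* **28** (1975).
16. Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** (2020).
17. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks* **94** (2017).
18. Lu, J. et al. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* **53** (2021).
19. Birman, M. Sh. & Solomyak, M. Z. *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory* (AMS, 1980).
20. Bontemps, D. Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.* **39** (2011).
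21. Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012).

## A Proof of the main results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Under $\mathbb P_{f_0}$, the symbols $o_P$ and $O_P$ are uniform over $f_0\in\mathcal S$.

To a learner we attach a *smoothing operator* $U$ on $L_2$. In case (A) it is the orthogonal projection onto $\hat V$. In case (B) it is
$$U=K(K+\sigma^2n_2^{-1}I)^{-1},\qquad K=\sum_j\hat\phi_j\otimes\hat\phi_j.\tag{5}$$
Coverage is decided by the sign of
$$\mathcal E_L(U,f)=\|(I-U)f\|_2^2+\frac{\sigma^2}{n_2}\operatorname{tr}(U^2-L^2U).$$
The next two lemmas identify its minimax value. In both we fix the case and $L,\eta>0$.

**Lemma A.1.** *Let $U$ be a positive semidefinite operator of rank at most $k$, determined by $\mathbb D_{n,1}$ and a random seed, whose $k$ largest eigenvalues lie in $\mathcal U$. Then*
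$$\inf_{f_0\in\mathcal S}\mathbb P_{f_0}\big(\mathcal E_L(U,f_0)\le(\Delta(L)-\eta)\epsilon_n^2\big)\to0.$$

**Lemma A.2.** *There is a learner satisfying Assumption 2.2, with the network properties listed in Theorem 2.5(ii), whose smoothing operator satisfies*
$$\inf_{f_0\in\mathcal S}\mathbb P_{f_0}\big(\mathcal E_L(U,f_0)\le(\Delta(L)+\eta)\epsilon_n^2\big)\to1.$$

### A.1 Proof of Theorems 2.3 and 2.5

The trace term in $\mathcal E_L$ is $O(\epsilon_n^2)$. Hence Lemma D.1 gives
$$\|\hat f-f_0\|_2^2-L^2r_\alpha^2=\mathcal E_L(U,f_0)+o_P\big(|\mathcal E_L(U,f_0)|+\epsilon_n^2\big)$$
and $r_\alpha^2\le(\kappa\tau_2+o_P(1))\epsilon_n^2$. By Proposition 2.4, $\Delta(L)$ is positive for $L<L_*$ and negative for $L>L_*$. Theorem 2.5 follows from the two lemmas with $\eta=|\Delta(L)|/2$.

For Theorem 2.3 take case (A) and $L=1$. For a projection $U$, the quantity $\mathcal E_1(U,f_0)$ is the squared distance from $f_0$ to its range, and $\Delta(1)=W$ by (7) below. The upper bound is Lemma A.2. For the lower bound, enlarge $\hat V$ to dimension $k$ if necessary and apply Lemma A.1. ∎

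### A.2 Proof of Proposition 2.4

We use the identity
$$v(\lambda)=\min_{s\in[0,1]}\{s^2\lambda+(1-s)^2\tau_1\},\tag{6}$$
where the minimizer is $s=\tau_1/(\tau_1+\lambda)$. Put $X=zx_0$ and
$$q(x)=\min\{1,(x/x_0)^{2\gamma}\},\qquad s(x)=\min\{1,(\max(x,x_0)/X)^\gamma\}.$$
Then $\int(1-q)=\kappa$ and $qs^2\le(x/X)^{2\gamma}$, with equality on $(0,X]$. For admissible $\lambda$ the function $v(\lambda)$ is nonincreasing, so
$$\int_\kappa^\infty v(\lambda)\le\int qv(\lambda)\le\int q\big(s^2\lambda+(1-s)^2\tau_1\big)\le RX^{-2\gamma}+\tau_1\int q(1-s)^2.$$
The function $\lambda=\tau_1(1/s-1)$ is nonincreasing, constant on $(0,x_0]$ and zero beyond $X$. By (2) it satisfies
$$\int x^{2\gamma}\lambda=\frac{\tau_1\kappa x_0^{2\gamma}}{2(\gamma+1)}(z^{2\gamma+1}-z^\gamma)=R.$$
It therefore gives equality throughout. Thus $\sup_\lambda\int_\kappa^\infty v(\lambda)=\tau_1\int_\kappa^X(1-s)$, which is positive and evaluates to (3).

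Put $b=0$ in case (A) and $b=\tau_2(1-L^2/2)_+$ in case (B). The minimum defining $h$ is attained at $u=1-b/(v+\tau_2)$, which is at least $\min(1,L^2/2)$, and
$$h(v)=\tau_2(1-L^2)-\frac{b^2}{v+\tau_2}.$$
So $h$ is concave, $h'(v)=(1-u)^2\in[0,1]$, and $\partial h/\partial(L^2)=-\tau_2u$. It follows that $\Delta$ is continuous and strictly decreasing to $-\infty$, with $\Delta(0)\ge W>0$. Marking the case by a subscript, we obtain
$$\Delta_A(L)=W+\kappa\tau_2(1-L^2),\qquad\frac{\kappa b^2}{\tau_1+\tau_2}\le\Delta_A(L)-\Delta_B(L)\le\frac{\kappa b^2}{\tau_2},\tag{7}$$
with $b$ as in case (B). This proves parts 1 and 2. Part 3 follows on taking $L=1$, since $\tau_2/(\tau_1+\tau_2)=\rho$.

For $L=1$ in case (B), the difference $v-h(v)$ is bounded away from zero and infinity on $[0,\tau_1]$. Hence $\Delta_B(1)$ is continuous and strictly decreasing in $\kappa$. By (2) and (3), $L_A\to\infty$ as $\kappa\to0$ and $L_A\to1$ as $\kappa\to\infty$. Part 4 now follows from part 3. ∎

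### A.3 Proof of Lemma A.1

Choose a bounded, compactly supported, nonincreasing $\lambda$ with $\int x^{2\gamma}\lambda<R$, whose value in (4) exceeds $\Delta(L)-\eta/2$. This is possible by truncation and monotone convergence.

Let $(\varphi_j)$ be the real orthonormal trigonometric basis, ordered by the length of the frequency $\xi_j$. Counting lattice points gives $|2\pi\xi_j|^{2\beta}\sim\mu j^{2\gamma}$. We draw the truth as
$$f=\sum_j\theta_j\varphi_j,\qquad\theta_j\sim N(0,\lambda(j/k_n)/n)\text{ independently}.$$
The sum has $O(k_n)$ terms. In this proof, probabilities refer to the joint law of $f$, the data and the seed.

By Chebyshev's inequality, $|f|_{\rm per}^2\to\mu\int x^{2\gamma}\lambda<M^2$ in probability. Each $f(x)$ is centred Gaussian with variance $O(\epsilon_n^2)$, and $\|\nabla f\|_\infty=O_P(n^2)$. A union bound over a grid of mesh $n^{-3}$ gives $\|f\|_\infty=o_P(1)$. Hence $\mathbb P(f\in\mathcal S)\to1$.

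Given $\mathbb D_{n,1}$ and the seed, the operator $U$ is fixed and $f$ is Gaussian with some covariance $\Sigma$. Put $v_j=v(\lambda(j/k_n))$ and $\Sigma_0=\sum_jv_j\varphi_j\otimes\varphi_j$. Formula (16), applied to the first sample, gives $\|n\Sigma-\Sigma_0\|=o_P(1)$.

By Anderson's inequality, shifting a centred Gaussian vector can only decrease the probability of a centred ball. So $\|(I-U)f\|_2^2$ is conditionally stochastically larger than $\|(I-U)\zeta\|_2^2$, where $\zeta\sim N(0,\Sigma)$. The latter has mean $\operatorname{tr}((I-U)^2\Sigma)$ and variance at most $2\operatorname{tr}\Sigma^2=O_P(k_n/n^2)$. Consequently
$$n\|(I-U)f\|_2^2\ge\operatorname{tr}((I-U)^2\Sigma_0)-o_P(k_n).$$

Let $u_1\ge\dots\ge u_k$ be the largest eigenvalues of $U$. Von Neumann's trace inequality gives $\operatorname{tr}((2U-U^2)\Sigma_0)\le\sum_{j\le k}(2u_j-u_j^2)v_j$. Therefore
$$
\begin{aligned}
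n\mathcal E_L(U,f)&\ge\sum_{j\le k}\big\{(1-u_j)^2v_j+\tau_2(u_j^2-L^2u_j)\big\}+\sum_{j>k}v_j-o_P(k_n)\\
&\ge\sum_{j\le k}h(v_j)+\sum_{j>k}v_j-o_P(k_n).
\end{aligned}
$$
After division by $k_n$, the last two sums converge to the integrals in (4). So, with probability tending to one, $f\in\mathcal S$ and $\mathcal E_L(U,f)>(\Delta(L)-\eta)\epsilon_n^2$. The infimum in the lemma is at most the average over the law of $f$ conditioned on $\mathcal S$, and this average tends to zero. ∎

### A.4 Proof of Lemma A.2

We divide the domain into small cubes. On each cube the learned space contains a few fixed polynomials, one estimate of $f_0$, and a random selection of further polynomials.

Fix $\delta\in(0,1/2)$, put $R'=R/(1-\delta)$, and take $j_0$ from Lemma C.1. For a large integer $m$, put
$$N=m^2,\qquad\mathcal J=\{j_0+1,\dots,N\},\qquad\ell=\lfloor\kappa m\rfloor-j_0-2,$$
and take the polynomials $e_1,\dots,e_N$ from the same lemma. None of these depend on $n$. Constants denoted by $C_*$ do not depend on $n$, $\delta$ or $m$.

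**Step 1: a finite game.** Consider the compact convex sets
$$\Big\{p\in[0,1]^{\mathcal J}:\sum_jp_j=\ell\Big\},\qquad\Lambda=\Big\{\lambda\in[0,\infty)^{\mathcal J}:\frac1m\sum_j(j/m)^{2\gamma}\lambda_j\le R'\Big\}.$$
On their product, the function
$$\Psi(p,\lambda)=\frac1m\sum_{j\in\mathcal J}\big\{p_jh(v(\lambda_j))+(1-p_j)v(\lambda_j)\big\}$$
is continuous, affine in $p$ and concave in $\lambda$. By the minimax theorem it has a saddle point $(p,\lambda^*)$, at which $p$ minimizes and $\lambda^*$ maximizes.

Sort the entries of $\lambda^*$ decreasingly and use them as the values of a step function $\tilde\lambda$ on $(0,1/m],(1/m,2/m],\dots$, followed by zeros. Rearrangement gives $\int x^{2\gamma}\tilde\lambda\le R'$, so $(1-\delta)\tilde\lambda$ is admissible in (4). Comparing $p$ with the indicator of the $\ell$ largest entries, we get
$$\Psi(p,\lambda^*)\le\int_0^{\ell/m}h(v(\tilde\lambda))+\int_{\ell/m}^\infty v(\tilde\lambda)\le\Delta(L)+C_*(\delta+j_0/m).$$
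The second inequality uses that $v((1-\delta)\lambda)\ge(1-\delta)v(\lambda)$, that $\int v(\tilde\lambda)\le\tau_1+R'$, and that $h$ is bounded and $1$-Lipschitz.

Let $s_j=\tau_1/(\tau_1+\lambda_j^*)$, let $u_j>0$ attain the minimum defining $h(v(\lambda_j^*))$, and put $q_j=1-p_j+p_j(1-u_j)^2$. The affine function
$$\mathcal L(\lambda)=\frac1m\sum_{j\in\mathcal J}\Big\{q_j\big(s_j^2\lambda_j+(1-s_j)^2\tau_1\big)+p_j\tau_2(u_j^2-L^2u_j)\Big\}$$
has the same value and gradient at $\lambda^*$ as $\Psi(p,\cdot)$. The first-order condition at the maximizer $\lambda^*$ therefore yields
$$\mathcal L(\lambda)\le\Delta(L)+C_*(\delta+j_0/m)\qquad\text{for all }\lambda\in\Lambda.\tag{8}$$

**Step 2: local coefficients.** Partition $[0,1]^d$ into $J^d$ equal cubes $Q$, where $J=\lceil(k_n/m)^{1/d}\rceil$. The map $T(x)=(\operatorname{dist}(Jx_i,2\mathbb Z))_{i\le d}$ sends each $Q$ affinely onto $[0,1]^d$. We identify $L_2([0,1]^d)$ isometrically with $L_2(Q)$ through $e\mapsto J^{d/2}1_Q\,e\circ T$.

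Let $f_Q$ correspond to $f_0|_Q$, and write $f_Q=\sum_{j\le N}\theta_{Qj}e_j+f_Q^\perp$ with $f_Q^\perp$ orthogonal to all $e_j$. By scaling and superadditivity of the squared seminorm, $\sum_Q|f_Q|_\beta^2\le J^{-2\beta}M^2$. We have $mJ^d\ge k_n$ and $k_n^{2\gamma+1}=n$. Hence Lemma C.1 shows that
$$\lambda^0:=\Big(nJ^{-d}\sum_Q\theta_{Qj}^2\Big)_{j\in\mathcal J}\in\Lambda,\qquad\sum_Q\|f_Q^\perp\|_2^2\le R'm^{-2\gamma}\epsilon_n^2.\tag{9}$$
In particular $\sum_Q\sum_{j\in\mathcal J}\theta_{Qj}^2=O(\epsilon_n^2)$.

Estimate all $NJ^d$ coefficients by least squares from $\mathbb D_{n,1}$, taking zero if the solution is not unique. By (14) and (15),
$$\hat\theta=\theta+\zeta+\varrho,\qquad\zeta\sim N(0,\sigma^2n_1^{-1}I),\quad|\varrho|=o_P(\epsilon_n).$$
From now on these vectors are restricted to $j\in\mathcal J$. With $t_n=k_n^{1/4}n^{-1/2}$, put
$$\tilde\theta_{Qj}=\begin{cases}(1-s_j)\hat\theta_{Qj},&|\hat\theta_{Qj}|\le t_n,\\ \hat\theta_{Qj},&\text{otherwise.}\end{cases}$$
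Large coefficients are left unshrunk, in the spirit of [14]. This prevents a single coefficient from dominating the error.

**Step 3: random selection.** The vector $p$ is a convex combination of indicators of $\ell$-element sets. We can therefore draw sets $\mathcal I_Q\subset\mathcal J$ of size $\ell$, independently of each other and of the data, with $\mathbb P(j\in\mathcal I_Q)=p_j$. Put
$$D_Q=\sum_{j\in\mathcal I_Q}u_j\,e_j\otimes e_j,\qquad\chi_{Qj}=(1-u_j1_{j\in\mathcal I_Q})^2,$$
so that $\mathbb E\chi_{Qj}=q_j$. We claim that
$$\sum_{Q,j}\chi_{Qj}(\theta_{Qj}-\tilde\theta_{Qj})^2\le\frac{J^d}n\sum_jq_j\big(s_j^2\lambda_j^0+(1-s_j)^2\tau_1\big)+o_P(\epsilon_n^2).\tag{10}$$

Let $a_{Qj}=(s_j\hat\theta_{Qj}-\zeta_{Qj})1_{|\hat\theta_{Qj}|\le t_n}$. Since $|\hat\theta|^2=O_P(\epsilon_n^2)$, only $O_P(\sqrt{k_n})$ coefficients exceed the threshold. Also $\max\zeta_{Qj}^2=O_P(\log n/n)$. It follows that
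$$|\theta-\tilde\theta-a|=o_P(\epsilon_n),\qquad|a|=O_P(\epsilon_n),\qquad\max|a_{Qj}|=O_P(t_n).$$
Given the data, $\sum\chi_{Qj}a_{Qj}^2$ has mean $\sum q_ja_{Qj}^2$. By independence across cubes, its variance is at most
$$\sum_Q\Big(\sum_ja_{Qj}^2\Big)^2\le N|a|^2\max a_{Qj}^2=o_P(\epsilon_n^4).$$
Next, $|a_{Qj}|\le|s_j\theta_{Qj}-(1-s_j)\zeta_{Qj}|+|\varrho_{Qj}|$. So the left side of (10) is at most
$$\sum_{Q,j}q_j\big(s_j\theta_{Qj}-(1-s_j)\zeta_{Qj}\big)^2+o_P(\epsilon_n^2).$$
This Gaussian quadratic form has variance $O(\epsilon_n^2/n)=o(\epsilon_n^4)$. Its mean is the main term in (10), up to $o(\epsilon_n^2)$. The claim follows.

**Step 4: the operator.** Choose integers $k_Q\in\{\lfloor k/J^d\rfloor,\lceil k/J^d\rceil\}$ with sum $k$. Since $k/J^d\to\kappa m$, for large $n$ we have $\ell+j_0+1\le k_Q\le\ell+j_0+3$.

Let $S_Q$ be spanned by $e_1,\dots,e_{j_0}$, the estimate $\sum_{j\in\mathcal J}\tilde\theta_{Qj}e_j$, and at most three further $e_j$, chosen so that $S_Q+\operatorname{ran}D_Q$ has dimension $k_Q$. Let $P_Q$ be the orthogonal projection onto $(I-D_Q)S_Q$. Using a shorted operator [15], define $0\le U_Q\le I$ by
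$$(I-U_Q)^2=(I-D_Q)(I-P_Q)(I-D_Q).$$
This operator has three properties.

- Its range is that of $2D_Q-D_Q^2+(I-D_Q)P_Q(I-D_Q)$, namely $S_Q+\operatorname{ran}D_Q$. In case (A), $U_Q$ is the orthogonal projection onto this space.
- The operator $I-U_Q$ vanishes on $S_Q$, and $(I-U_Q)^2\le(I-D_Q)^2$. Hence
$$\|(I-U_Q)f_Q\|_2^2\le\sum_{j\in\mathcal J}\chi_{Qj}(\theta_{Qj}-\tilde\theta_{Qj})^2+\|f_Q^\perp\|_2^2.$$
- The operators $(I-U_Q)^2$ and $(I-D_Q)^2$ differ by rank at most $j_0+4$. By eigenvalue interlacing, $|\operatorname{tr}U_Q^i-\operatorname{tr}D_Q^i|\le j_0+4$ for $i=1,2$.

Put $U^\circ=\bigoplus_QU_Q$. By independence, $\sum_Q\operatorname{tr}D_Q^i=J^d\sum_jp_ju_j^i+o_P(k_n)$. We also have $mJ^d/n\sim\epsilon_n^2$. Combining these facts with (8), (9) and (10) gives
$$\epsilon_n^{-2}\mathcal E_L(U^\circ,f_0)\le\Delta(L)+C_*(\delta+j_0/m+m^{-2\gamma})+o_P(1).\tag{11}$$
Choose first $\delta$ and then $m$ so that the middle term is below $\eta/2$.

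**Step 5: the basis functions.** On a given cube, let $\psi_1,\dots,\psi_{k_Q}$ be an orthonormal eigenbasis of the range of $U_Q$, with eigenvalues $y_i\in(0,1]$. Choose it measurably, with $\psi_i=e_i$ and $y_i=1$ for $i\le j_0$. Let $C_0=\sup_x(\sum_{j\le N}e_j(x)^2)^{1/2}$, and define the nonnegative polynomials
$$\pi_1=1,\qquad\pi_i=\psi_i+C_0\quad(i\ge2).$$
The change of basis from $(\psi_i)$ to $(\pi_i)$ and its inverse have norm at most $1+C_0\sqrt N$. Put
$$\alpha_i^2=\min\Big\{1,\frac{\sigma^2y_i}{n_2(1-y_i)}\Big\},$$
with $\alpha_i=1$ when $y_i=1$. In case (A), all $\alpha_i$ equal one.

Let $K_Q=\sum_i\alpha_i^2\pi_i\otimes\pi_i$. On the range of $U_Q$, the quadratic form of $\Omega_Q=\sigma^2n_2^{-1}K_Q^{-1}$ at $\sum\vartheta_i\psi_i$ is
$$\frac{\sigma^2}{n_2}\Big\{\Big(\vartheta_1-C_0\sum_{i\ge2}\vartheta_i\Big)^2+\sum_{i\ge2}\frac{\vartheta_i^2}{\alpha_i^2}\Big\}=\sum_i\frac{1-y_i}{y_i}\vartheta_i^2+O(|\vartheta|^2/n).$$
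Thus the operator (5) for the functions $\alpha_i\pi_i$, which is $(I+\Omega_Q)^{-1}$ on this range, is within $O(1/n)$ of $U_Q$.

Transfer the $\pi_i$ to their cubes, and let $\bar\phi_{Qi}$ be their network approximations from Lemma B.1. The learner outputs $\hat\phi_{Qi}=\alpha_i\bar\phi_{Qi}$, where $\alpha_i$ depends on $Q$. The Gram matrix of the $\bar\phi_{Qi}$ is block diagonal, with eigenvalues bounded away from zero and infinity, and $\sum_{Q,i}|\bar\phi_{Qi}|=O(\sqrt k)$ uniformly. This verifies (1) in both cases. In case (A) it also verifies the conditions on the last hidden layer in $\mathcal F$.

The network approximation changes $K$ by $O(kn^{-4})$ in norm. By the resolvent identity it changes (5) by $O(kn^{-3})$. In case (A), the operator (5) is within $O(1/n)$ of the projection onto $\hat V$. In both cases the smoothing operator therefore satisfies $\|U-U^\circ\|=O(1/n)$. Both operators have rank at most $k$, so
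$$\mathcal E_L(U,f_0)-\mathcal E_L(U^\circ,f_0)=O(1/n)=o(\epsilon_n^2).$$
Together with (11), this proves the probability bound.

**Step 6: the training error in case (A).** Let $\mathcal R(f)$ be the mean squared error on $\mathbb D_{n,1}$. Choose output weights in $[-1,1]^k$ that minimize $\mathcal R$ subject to the output being bounded by $F$. Call the resulting network $\hat f_1$. This choice does not affect the credible ball.

Expand the piecewise polynomial with pieces $\sum_{j\le j_0}\theta_{Qj}e_j$ in the nonrandom functions $\pi_1,\dots,\pi_{j_0}$, and replace these by their network approximations. This gives a nonrandom function $\bar f$ with coefficients $O(J^{-d/2})$ and $\|\bar f\|_\infty=O(1)$. It is feasible if $F$ is large enough. By (9),
$$\mathbb E_{f_0}[\mathcal R(\hat f_1)-\mathcal R(f_0)]\le\|\bar f-f_0\|_2^2=O(\epsilon_n^2).$$

By [16, Lemma 5], the networks with $D$ hidden layers, widths $p_l$, and at most $s$ nonzero parameters, all in $[-1,1]$, have a $1/n$-net in supremum norm of log-cardinality at most $(s+1)\log(2n(D+1)\prod_l(p_l+1)^2)$. For $\mathcal F$ this is $O(k\log^3n)$. For fixed $f$, the variable $\exp\{n_1(\mathcal R(f_0)-\mathcal R(f))/(2\sigma^2)\}$ is a likelihood ratio and has mean one. Jensen's inequality, applied to the maximum over the net, gives
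$$\mathbb E_{f_0}\Big[\mathcal R(f_0)-\inf_{f\in\mathcal F}\mathcal R(f)\Big]\le O(k\log^3n/n)+O(1/n).$$
Adding the last two displays completes the proof. ∎

## B Approximation of the local basis using deep neural networks

The approximation of polynomials below is the sawtooth construction of [17], in the wide form of [18].

**Lemma B.1.** *Let $J^d\le k$. Consider $k$ functions $\phi=J^{d/2}1_Q\,\pi\circ T$, where the $\pi$ are nonnegative polynomials on $[0,1]^d$ whose degrees and coefficients are bounded independently of $n$. For large $n$ there is a ReLU network with the depth and widths of $\mathcal F$, and with $O(k)$ nonzero parameters, all in $[-1,1]$, whose last hidden layer consists of functions $\bar\phi$ such that*
$$\bar\phi=0\text{ outside the interior of }Q,\qquad\|\bar\phi\|_\infty=O(J^{d/2}),\qquad\|\bar\phi-\phi\|_2\le n^{-4}.$$
*The functions $\bar\phi$ can be multiplied by arbitrary numbers in $[0,1]$ within the same constraints.*

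*Proof.* We first allow parameters of size polynomial in $n$. A continuous piecewise linear function with $J$ pieces requires $J$ ReLU units, so $T$ requires $dJ$ units.

Let $t=\lceil\sqrt k\rceil$ and $b(x)=x(1-x)$, and let $b_t$ be the piecewise linear interpolant of $b$ at the points $i/t$. Then
$$b(x)=b_t(x)+t^{-2}b(\operatorname{dist}(tx,2\mathbb Z)),\qquad x\in[0,1].$$
Iterating this identity $r$ times approximates $x^2$ within $t^{-2r}$, with depth $O(r)$ and $O(rt)$ parameters. Products are obtained from $xy=2((x+y)/2)^2-x^2/2-y^2/2$, followed by clipping to $[0,1]$. Since $t$ grows like a power of $n$, a network of bounded depth with $O(J+\sqrt k)$ parameters computes all required monomials of $T(x)$ within $n^{-6}$. Let $\tilde\pi$ be the resulting approximation of $\pi\circ T$.

For $Q=\prod_i[x_i^-,x_i^+]$, put
$$\Gamma_Q(x)=n^{10}\sum_i\big\{(x_i^-+n^{-10}-x_i)_++(x_i-x_i^++n^{-10})_+\big\}.$$
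All the $\Gamma_Q$ together use $2dJ$ units, which we carry forward through the layers. With a fixed $C_1\ge\sup|\tilde\pi|$, define
$$\bar\phi=J^{d/2}(\tilde\pi-C_1\Gamma_Q)_+.$$
We have $\Gamma_Q\ge1$ outside the interior of $Q$. On $Q$ it vanishes except on a set of volume at most $2dn^{-10}J^{1-d}$. This gives the three stated properties. Each $\bar\phi$ has a bounded number of incoming weights. The earlier layers have width at most $3dJ+O(\sqrt k)\le6k$, and there are $O(k)$ parameters in total.

It remains to reduce the parameters to $[-1,1]$. Regard the biases as weights from a constant node carried through the layers. The network, of bounded depth $D_0$, is then positively homogeneous in the input $(x,1)$, and its weights are bounded by $t^a$ for a fixed integer $a$. Dividing all weights by $t^a$ and using the input $t^{aD_0}(x,1)$ leaves the last hidden layer unchanged. A nonnegative node can be multiplied by $t$ by copying it $t$ times and summing, so this input costs bounded depth and $O(t)$ parameters. Identity layers at the input bring the depth to the required value, at the cost of $O(\log n)$ parameters. Finally, scaling the incoming weights of $\bar\phi$ proves the last assertion. ∎

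## C A local polynomial basis

The next lemma is a form of Weyl's law, see [19]. We include a proof covering every $\beta>0$.

**Lemma C.1.** *For every $\delta\in(0,1)$ there is $j_0\ge1$ with the following property. For every $N>j_0$ there are orthonormal polynomials $e_1=1,e_2,\dots,e_N$ on $[0,1]^d$ such that, for all $f\in H^\beta$,*
$$\sum_{j_0<j\le N}j^{2\gamma}\langle f,e_j\rangle^2+N^{2\gamma}\Big\|f-\sum_{j\le N}\langle f,e_j\rangle e_j\Big\|_2^2\le\frac{|f|_\beta^2}{(1-\delta)\mu}.\tag{12}$$

*Proof.* Since $H^\beta$ embeds compactly in $L_2$, the form $|f|_\beta^2$ has an orthonormal eigenbasis with eigenvalues $0=\mu_1\le\mu_2\le\cdots\to\infty$. Its kernel is the space $\mathcal P$ of polynomials of degree less than $\beta$. Hence $\operatorname{dist}(f,\mathcal P)^2\le C_P|f|_\beta^2$ for some constant $C_P$. We first show that
$$\liminf_{j\to\infty}\mu_j/j^{2\gamma}\ge\mu.\tag{13}$$

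Fix $\varepsilon>0$. Let $0\le\chi\le1$ be smooth, compactly supported in $(0,1)^d$, and equal to one outside a boundary strip $E$ of width $w$. The Leibniz rule gives
$$|\chi f|_{\rm per}\le|f|_\beta+C_\chi\|f\|_{H^{\lceil\beta\rceil-1}}.$$
In the fractional case we use here that $\chi$ is Lipschitz, and that pairs with $y\notin[0,1]^d$ contribute only when $|x-y|$ is bounded away from zero. By Ehrling's interpolation inequality,
$$|\chi f|_{\rm per}^2\le(1+\varepsilon)|f|_\beta^2+C'\|f\|_2^2.$$

For large $t$, partition the domain into cubes of side $1/J$, where $J=\lceil(C_Pt/\varepsilon)^{1/(2\beta)}\rceil$. Impose two sets of linear conditions on $f$:

- the Fourier coefficients of $\chi f$ vanish for $|2\pi\xi|^{2\beta}\le t$;
- on every cube meeting $E$, the function $f$ is orthogonal to $\mathcal P$.

The first set has $(1+o(1))(t/\mu)^{1/(2\gamma)}$ real conditions, and the second has $O((w+1/J)J^d)$. For small $w$ and large $t$, the total is at most $(1+\varepsilon)(t/\mu)^{1/(2\gamma)}$. Under these conditions,
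$$t\|f\|_2^2\le t\|\chi f\|_2^2+t\|f1_E\|_2^2\le(1+2\varepsilon)|f|_\beta^2+C'\|f\|_2^2.$$
By the min-max principle, $\mu_j\ge(t-C')/(1+2\varepsilon)$ whenever $j>(1+\varepsilon)(t/\mu)^{1/(2\gamma)}$. This proves (13).

Choose $j_0\ge\dim\mathcal P$ such that $\mu_j\ge(1-\delta/2)\mu j^{2\gamma}$ for $j>j_0$. The first $N$ eigenfunctions, starting with the constant, then satisfy (12) with $\delta/2$ in place of $\delta$. Keep those lying in $\mathcal P$, approximate the others in $L_2$ by polynomials, and apply the Gram–Schmidt procedure. For both systems, the left side of (12) is unchanged when an element of $\mathcal P$ is added to $f$. It therefore changes by an arbitrarily small multiple of $\operatorname{dist}(f,\mathcal P)^2\le C_P|f|_\beta^2$, which proves (12). ∎

## D Error and radius of the posterior distribution

We first record some facts about linear regression. Let $\psi$ be a vector of $O(k_n)$ orthonormal functions with $|\psi(x)|^2\le C'k_n$. Consider an independent sample of size $n'\asymp n$, and put $G=n'^{-1}\sum_i\psi(X_i)\psi(X_i)^T$. The matrix Chernoff inequality [21] gives, for $0<t<1$,
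$$\mathbb P(\|G-I\|>t)\le2\dim(\psi)\exp\{-n't^2/(3C'k_n)\}\to0.\tag{14}$$

Write $f_0=\theta^T\psi+f^\perp$ with $f^\perp$ orthogonal to $\psi$. The vector $n'^{-1}\sum_i\psi(X_i)f^\perp(X_i)$ has mean zero and second moment at most $C'k_n\|f^\perp\|_2^2/n'$. Given the design, $n'^{-1}\sum_i\psi(X_i)Z_i$ can be written as $\sigma n'^{-1/2}G^{1/2}\xi$ with $\xi$ standard normal. Therefore
$$y:=\frac1{n'}\sum_i\psi(X_i)Y_i=G\theta+\frac\sigma{\sqrt{n'}}\xi+o_P(\|f^\perp\|_2+\epsilon_n).\tag{15}$$

Under a centred Gaussian prior on $\theta$ with precision $n'\Omega/\sigma^2$, the posterior is
$$N\Big((G+\Omega)^{-1}y,\ \frac{\sigma^2}{n'}(G+\Omega)^{-1}\Big),\qquad(G+\Omega)^{-1}=(I+o_P(1))(I+\Omega)^{-1}.\tag{16}$$
The last relation holds in operator norm, uniformly over $\Omega\ge0$, because $G+\Omega=(I+\Omega)\{I+(I+\Omega)^{-1}(G-I)\}$. The flat prior corresponds to $\Omega=0$.

For non-Gaussian priors we need only a first-order Gaussian approximation, rather than a Bernstein–von Mises theorem as in [20].

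**Lemma D.1.** *Under Assumption 2.2, let $U$ be the smoothing operator and $B=\|(I-U)f_0\|_2$. Then, uniformly over $f_0\in\mathcal S$,*
$$\|\hat f-f_0\|_2^2=B^2+\frac{\sigma^2}{n_2}\operatorname{tr}U^2+o_P(B^2+\epsilon_n^2),\qquad r_\alpha^2=\frac{\sigma^2}{n_2}\operatorname{tr}U+o_P(\epsilon_n^2).$$

*Proof.* Condition on $\mathbb D_{n,1}$ and the seed, and let $\psi$ be an orthonormal basis of $\hat V$. By (1), $|\psi|^2\le C^2k$. All bounds below are uniform in the learned basis.

**Case (B).** On $\hat V$ we have $U=(I+\Omega)^{-1}$ with $\Omega=\sigma^2n_2^{-1}K^{-1}$. Note that $U\Omega=I-U$ there, and that $\|f^\perp\|_2\le B$. Hence (15) and (16) give, in $L_2$,
$$\hat f-f_0=-(I-U)f_0+\sigma n_2^{-1/2}(U\xi)^T\psi+o_P(B+\epsilon_n).$$
The inner product of the first two terms is $O_P(Bn^{-1/2})$, and $|U\xi|^2=\operatorname{tr}U^2+O_P(\sqrt k)$. This proves the first expansion.

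Under the posterior, $\|f-\hat f\|_2^2$ has mean $\sigma^2n_2^{-1}(\operatorname{tr}U+o_P(k))$ and standard deviation $O_P(\sqrt k/n)$. Chebyshev's inequality proves the second expansion.

**Case (A).** With $\Omega=0$, the same argument proves both expansions for the flat prior. Denote its posterior by $\Pi_0$ and its mean by $f^{\rm ls}=\hat w^T\hat\phi$. It suffices to show that $\|\hat f-f^{\rm ls}\|_2=o_P(\epsilon_n)$, and that the actual posterior concentrates where $\|f-f^{\rm ls}\|_2^2=(1+o(1))\sigma^2k/n_2$.

We work on an event of probability tending to one on which $\|G-I\|=o(1)$ and $|\hat w|$ is bounded. Such an event exists by (14), (15) and the Gram condition. Let $\mathcal B=\{w:|w-\hat w|\le\epsilon_n\log n\}$.

Normalize the likelihood to equal one at $\hat w$. It then lies between $e^{-C''n|w-\hat w|^2}$ and $e^{-cn|w-\hat w|^2}$ for some constants $c,C''>0$. Integrating over $\{\max_j|w_j-\hat w_j|\le1/n\}$ shows that its prior integral is at least $e^{-O(k\log n)}$. Outside $\mathcal B$, its product with $1+|w-\hat w|$ is at most $2e^{-ck_n\log^2n}$. So the complement of $\mathcal B$ contributes $o(1/n)$ to the posterior mass and mean. We may therefore replace the posterior by its conditional version $\Pi'$ given $\mathcal B$.

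The function $\log g$ is uniformly continuous on compact sets, so $\sum_j\log g(w_j)$ varies by $o(k)$ on $\mathcal B$. Since $\Pi_0(\mathcal B)\to1$, we obtain
$$d\Pi'/d\Pi_0\le e^{a_n},\qquad a_n=o(k).$$
For every fixed $t>0$, chi-square tail bounds give
$$\Pi_0\Big(\Big|\frac{n_2\|f-f^{\rm ls}\|_2^2}{\sigma^2k}-1\Big|>t\Big)\le2e^{-c_tk}$$
for large $n$, with $c_t>0$. Hence this event also has vanishing probability under $\Pi'$.

Finally, for any unit vector $e\in\hat V$ and $t>0$, Jensen's inequality gives
$$t\int\langle f-f^{\rm ls},e\rangle\,d\Pi'\le a_n+\log\int\exp\{t\langle f-f^{\rm ls},e\rangle\}\,d\Pi_0\le a_n+\frac{t^2\sigma^2}{n_2}.$$
Optimizing over $t$ and $e$ shows that the mean of $\Pi'$ is within $2\sigma\sqrt{a_n/n_2}=o(\epsilon_n)$ of $f^{\rm ls}$. Both expansions follow. ∎
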